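\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[unicode]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E_T}
\newcommand{\cI}{\mathcal I_T}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{The Large-Time Cost--Accuracy Law for Heat Equations with Delay and Exponential Memory Using Fixed Controls}
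\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how close to rest a heat equation with delay and memory can be driven when the control region cannot move. The delayed term is $ay(t-h)$ with a constant $a\neq0$. The kernel is a nonzero finite sum of decaying exponentials with slowest rate $\mu$. The control acts on a nonempty, non-dense open subset of a smooth bounded domain and has $L^2$ norm at most $B$. We prove that the least terminal residual, for the worst initial data of unit $L^2$ norm, has exact order
\[
\nu^{-2}e^{-\mu T},\qquad
\nu=\min\Big\{\frac{2T}{h},\ \frac{\mu T+\log B}{\log T}\Big\},
\]
as $T\to\infty$, uniformly for $B$ between a fixed constant and $+\infty$. The accuracy therefore saturates: controls of unlimited size cannot beat the order $T^{-2}e^{-\mu T}$. Neither the delay nor the memory produces such a floor alone. We also find the leading constant in dimension one, and in any dimension when the uncontrolled set is a centrally symmetric convex body inside the domain.
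\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The heat equation on a bounded domain can be brought to zero in any time by a control acting on any open subset \cite{FI,LR}. The duality method of Lions \cite{Lions} turns such statements into observability inequalities, and quantitative forms of these inequalities give the price of a prescribed accuracy \cite{FCZ}. For systems that cannot be brought to rest, this relation between cost and accuracy is the main thing left to determine.

Equations with memory are of this kind. Null controllability from a fixed region fails \cite{GI,HP,ZG}, also for kernels depending on the space variable \cite{SV}. The reason is a component of the flow that does not diffuse, described in detail by Wang, Zhang and Zuazua \cite{WZZ1}. Moving regions remove this obstruction \cite{CZZ,WZZ2}. A fixed region still gives approximate controllability \cite{HP,ZG}, so any accuracy can be obtained from a large enough control.

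For equations with delay, the state can be made to vanish at the final time if the delay coefficient decays fast enough at that time \cite{ABDM}. With a constant coefficient and no memory, a localized feedback can impose any exponential decay rate \cite{MWY}.

Jha and George \cite{JG} study the two effects together. They require the terminal state, the delayed contribution and a memory functional all to vanish, and they obtain this with moving regions under additional hypotheses on the adjoint system. They also compute controls for a fixed region. There, $600$ iterations reduce the relative residual only to about $2\times10^{-3}$, while the squared norm of the control grows from about $2$ to about $4\times10^3$. They draw no conclusion for the continuous problem. This suggests the question answered here: \emph{with a fixed region, how small can the residual be made for a given cost, and does a larger cost always help?}

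Let $\Theta\subset\R^n$ be a bounded connected open set with smooth boundary. Let $Y=L^2(\Theta;\R)$, with norm $\|\cdot\|$, and let $A=-\Delta$ with Dirichlet conditions. We consider
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
&y_t+Ay-ay(t-h)-\int_0^t\mathfrak M(t-s)y(s)\,ds=\chi_\varpi u,\qquad t>0,\\
&y(0)=y_0,\qquad y=\phi\ \text{ on }(-h,0).
\end{aligned}
\right.
\end{equation}
Throughout the paper $a\in\R$ and $h>0$. The kernel belongs to the class used in \cite{JG}:
\begin{equation}\label{eq:kernel}
\mathfrak M(t)=\sum_{j=1}^J\alpha_je^{-\mu_jt},\qquad
J\ge1,\quad \alpha_j\in\R\setminus\{0\},\quad 0<\mu:=\mu_1<\dots<\mu_J .
\end{equation}
The control region $\varpi\subset\Theta$ is open, nonempty and not dense, so that
\begin{equation}\label{eq:L}
L:=\sup_{x\in\Theta}\dist(x,\varpi)>0 .
\end{equation}

For $\Phi=(y_0,\phi)$ and $T>h$, put $m_j(t)=\alpha_j\int_0^te^{-\mu_j(t-s)}y(s)\,ds$ and
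\[
\mathcal R(T;\Phi,u)^2:=\|y(T)\|^2+\int_{T-h}^T\|ay(t)\|^2dt+\sum_{j=1}^J\|m_j(T)\|^2 .
\]
This residual is zero exactly when the solution, continued without control, vanishes for all $t\ge T$. For $J=1$ its three terms are the three residuals of \cite{JG}. For $J>1$ each memory component is measured separately, because the vanishing of their sum does not keep the system at rest.

\begin{definition}[Optimal Residual]\label{def:rho}
For an integer $r\ge0$, let $\mathcal H_r=D(A^r)\times L^2(-h,0;D(A^r))$, where $D(A^r)$ has the norm $\|A^r\cdot\|$. For a budget $B\in[0,\infty]$, set
\[
\rho_r(T,B):=\sup_{\|\Phi\|_{\mathcal H_r}\le1}\ \inf\big\{\mathcal R(T;\Phi,u):\ u\in L^2(0,T;Y),\ \|u\|_{L^2(0,T;Y)}\le B\big\}.
\]
\end{definition}

The answer is expressed through the quantities
\begin{equation}\label{eq:nu}
\nu:=\min\Big\{\frac{2T}{h},\frac{\mu T+\log B}{\log T}\Big\},\qquad
\mathfrak c:=|\alpha_1|\Big(1+a^2\,\frac{e^{2\mu h}-1}{2\mu}\Big)^{1/2}.
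\end{equation}
The two entries of the minimum agree at the budget $B_*(T):=T^{2T/h}e^{-\mu T}$.

\medskip
\noindent\textbf{Main contributions.}
Under \eqref{eq:kernel} and \eqref{eq:L}, we prove the following.

\medskip
\noindent\textit{(i)}
If $a\ne0$, then $\rho_r(T,B)$ has exact order $\nu^{-2r-2}e^{-\mu T}$ as $T\to\infty$. This holds uniformly for $B_0\le B\le\infty$, with $B_0$ independent of $T$ (Theorem~\ref{thm:main}).

\medskip
\noindent\textit{(ii)}
If in addition $n=1$, or $\Theta\setminus\varpi$ is a compact centrally symmetric convex set, then in the same range
\[
\rho_r(T,B)\sim\mathfrak c\,\Big(\frac L\nu\Big)^{2r+2}e^{-\mu T}.
\]
In particular $\rho_0(T,\infty)\sim\mathfrak c\,(Lh/2T)^2e^{-\mu T}$. Budgets above $B_*(T)$ do not even improve the leading constant.

\medskip
\noindent\textit{(iii)}
This floor is a joint effect of delay and memory. If $a=0$, the same law holds for $B_0\le B\le B_*(T)$, where $h$ may now be chosen freely, while $\rho_r(T,\infty)=0$ (Proposition~\ref{prop:nodelay}). If the memory is absent, the residual decays faster than every exponential by \cite{MWY}.

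\medskip
The negative results quoted above exclude exact null control, but give no lower bound on the residual. We know of no earlier determination of the cost--accuracy law, even for $a=0$.

Several ingredients have precedents. The expansion of slow solutions in negative powers of $A$ follows the idea of \cite{WZZ1}. The use of a point mass far from $\varpi$ comes from Miller \cite{Miller}. Lemmas~\ref{lem:gap} and~\ref{lem:test} are related to the work of Buoso and Freitas \cite{BF} on polyharmonic eigenvalues of large order. They estimate Rayleigh quotients of functions with Dirichlet conditions of high order. Here we need exponential bounds on spectral projections, for functions that need not vanish on $\varpi$.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:duality} gives a dual formula for $\rho_r$ and describes the modes of the adjoint system. Section~\ref{sec:main} proves the upper and lower bounds. Section~\ref{sec:application} applies them to the model of \cite{JG}, and Section~\ref{sec:conclusion} records what remains open.

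\section{Duality and the Spectral Framework}
\label{sec:duality}

Let $(\lambda_i,e_i)$ be the eigenvalues and orthonormal eigenfunctions of $A$. Let $\Pi_\lambda$ be the spectral projection onto the eigenvalues at most $\lambda$. We write $\|\cdot\|_\varpi$ for the norm of $L^2(\varpi)$.

\begin{definition}[Adjoint System]
For $Z=(p_0,\psi,z_1,\dots,z_J)$ in the Hilbert space $Y\times L^2(-h,0;Y)\times Y^J$, the time-reversed adjoint system is
\begin{equation}\label{eq:adjoint}
\left\{
\begin{aligned}
&p_t+Ap=ap(t-h)+\sum_{j=1}^J\alpha_jq_j,\qquad (q_j)_t+\mu_jq_j=p,\qquad t>0,\\
&p(0)=p_0,\qquad p=\psi\ \text{ on }(-h,0),\qquad q_j(0)=z_j .
\end{aligned}
\right.
\end{equation}
We set
\[
\cE(p)^2:=\|A^{-r}p(T)\|^2+\int_{T-h}^T\|aA^{-r}p(t)\|^2dt,\qquad
\cI(p)^2:=\int_0^T\|p(t)\|_\varpi^2\,dt .
\]
\end{definition}

Systems \eqref{eq:state} and \eqref{eq:adjoint} have unique mild solutions, obtained by solving on successive intervals of length $h$. Solutions of \eqref{eq:adjoint} grow at most exponentially.

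\subsection{Residual--observability duality}

\begin{theorem}\label{thm:duality}
With the convention $\infty\cdot0=0$,
\begin{equation}\label{eq:dual}
\rho_r(T,B)=\sup_{\|Z\|\le1}\big(\cE(p)-B\,\cI(p)\big).
\end{equation}
\end{theorem}

\begin{proof}
Differentiate $\langle y(t),p(T-t)\rangle+\sum_j\langle m_j(t),q_j(T-t)\rangle$ mode by mode and integrate over $(0,T)$. This gives
\begin{align*}
&\langle y(T),p_0\rangle+\int_{T-h}^T\langle ay(t),\psi(T-h-t)\rangle\,dt+\sum_j\langle m_j(T),z_j\rangle\\
&\quad=\langle y_0,p(T)\rangle+\int_{-h}^0\langle\phi(t),ap(T-h-t)\rangle\,dt+\int_0^T\langle\chi_\varpi u(t),p(T-t)\rangle\,dt .
\end{align*}
The left side is $\langle X,Z\rangle$ for a vector $X$ of norm $\mathcal R(T;\Phi,u)$. For fixed $\Phi$, the vectors $X$ produced by admissible controls form a convex set $\mathcal C$. Projecting $0$ onto $\overline{\mathcal C}$ shows that
\[
\inf_{X\in\mathcal C}\|X\|=\sup_{\|Z\|\le1}\ \inf_{X\in\mathcal C}\langle X,Z\rangle .
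\]
The infimum over $u$ of the last integral above is $-B\,\cI(p)$. The supremum over $\Phi$ of the other two terms on the right is $\cE(p)$.
\end{proof}

\subsection{Slow modes of the adjoint system}

Each Fourier coefficient of $(p,q_j)$ solves the \emph{scalar system} obtained from \eqref{eq:adjoint} by replacing $A$ with an eigenvalue $\lambda$. Its characteristic equation is $\lambda+\sigma(s)=0$, where
\[
\sigma(s):=s-ae^{-hs}-\sum_{j=1}^J\frac{\alpha_j}{s+\mu_j}.
\]
The function $-1/\sigma$ vanishes at $-\mu_j$ with derivative $1/\alpha_j$. Fix disjoint closed discs $\mathbb D_j$ centred at $-\mu_j$, of radius at most $\mu/2$, on each of which $-1/\sigma$ is holomorphic and injective. Its local inverses satisfy
\begin{equation}\label{eq:sj}
s_j(\zeta)=-\mu_j+\alpha_j\zeta+O(\zeta^2),\qquad \zeta^{-1}+\sigma(s_j(\zeta))=0,
\end{equation}
and are real for real $\zeta$. For $\Lambda_0$ large, $s_j$ is holomorphic near the disc $|\zeta|\le1/\Lambda_0$ and maps it into $\mathbb D_j$. Put $a_*=2|a|+1$.

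\begin{lemma}[Modal expansion]\label{lem:modal}
One can choose $\Lambda_0>a_*$ and $C$, depending only on $a,h,\mathfrak M$, so that for $\lambda>\Lambda_0$ every scalar solution, with data of norm $|Z|$, satisfies
\begin{equation}\label{eq:modal}
p(t)=\sum_{j=1}^J\beta_je^{s_j(1/\lambda)t}+\eta(t),\qquad t\ge0,
\end{equation}
where
\[
|\beta_j|\le\frac{|\alpha_j|}\lambda\Big(1+\frac C\lambda\Big)|Z|,\qquad
|\eta(t)|\le C\lambda\Big(\frac{a_*}\lambda\Big)^{t/h}|Z| .
\]
In particular, $|p(t)|\le C\lambda e^{-\mu t/2}|Z|$.
\end{lemma}

\begin{proof}
The Laplace transform of $p$ is $\widehat p=(p_0+b)/(\lambda+\sigma)$, where
\[
b(s)=a\int_0^he^{-st}\psi(t-h)\,dt+\sum_j\frac{\alpha_jz_j}{s+\mu_j}.
\]
Let $\gamma=h^{-1}\log(\lambda/a_*)$. For large $\lambda$ we have $\mu_J+\mu\le\gamma\le\lambda/8$. If $\operatorname{Re}s\ge-\gamma$ and $s$ lies outside the discs, then
\[
|\sigma(s)-s|\le\tfrac12\lambda+C\le\tfrac23|s+\lambda|,\qquad\text{hence}\qquad |\lambda+\sigma(s)|\ge\tfrac13|s+\lambda| .
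\]
The singularities of $\widehat p$ at the points $-\mu_j$ are removable. Its only possible poles in this half-plane are therefore simple poles at $s_j=s_j(1/\lambda)$. Consider
\[
\widehat p(s)-\frac{p_0}{s+\lambda}=\frac{b}{\lambda+\sigma}+\frac{p_0\,(s-\sigma)}{(\lambda+\sigma)(s+\lambda)} .
\]
This function is $O(1/|s|)$ at infinity in the half-plane. By Plancherel's theorem and the Cauchy--Schwarz inequality, it is integrable on the vertical lines there that avoid the discs. On $\operatorname{Re}s=-\gamma$ we have $\|b\|_{L^2}\le C\lambda|Z|$, $\|(s+\lambda)^{-1}\|_{L^2}\le C\lambda^{-1/2}$ and $|s-\sigma|\le C\lambda$. So its $L^1$ norm on that line is at most $C\lambda|Z|$.

Shift the inversion contour to that line and use $e^{-\lambda t}\le e^{-\gamma t}$. This gives \eqref{eq:modal} and the bound on $\eta$, with $\beta_j=(p_0+b(s_j))/\sigma'(s_j)$. Finally, \eqref{eq:sj} yields $p_0+b(s_j)=\lambda z_j+O(|Z|)$ and $\sigma'(s_j)=\alpha_j^{-1}\lambda^2(1+O(1/\lambda))$.
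\end{proof}

The number $\Lambda_0$ is fixed from now on.

\begin{lemma}[Recovery of the state]\label{lem:state}
For $\lambda>0$ and $t\ge2h$, every scalar solution satisfies
\[
|p(t)|+\sum_j|q_j(t)|\le C(1+\lambda)\|p\|_{L^2(t-2h,t)},
\]
with $C$ independent of $\lambda$ and $t$.
\end{lemma}

\begin{proof}
For $0<\tau<h$ we have $q_j(t-\tau)=e^{\mu_j\tau}q_j(t)+O(\|p\|_{L^2(t-h,t)})$. The functions $e^{\mu_j\tau}$ are linearly independent, so they have a biorthogonal family in $C_c^\infty(0,h)$. Testing the equation for $p$ against this family, with one integration by parts, bounds each $q_j(t)$. The equation then bounds $p'$ in $L^2(t-h,t)$, and hence bounds $p(t)$.
\end{proof}

The next statement is a variant of the approximate controllability results of \cite{HP,ZG}. We include it for comparison with the case $a\neq0$.

\begin{proposition}[No floor without delay]\label{prop:nodelay}
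If $a=0$, then $\rho_r(T,\infty)=0$ for every $T$.
\end{proposition}

\begin{proof}
Suppose $\cI(p)=0$. The generator of \eqref{eq:adjoint} is now a bounded perturbation of $\operatorname{diag}(-A,0,\dots,0)$. So $p$ is analytic in $t>0$ and vanishes on $(0,\infty)\times\varpi$. The function $\widehat p=(A+\sigma)^{-1}(p_0+b)$ is meromorphic away from the points $-\mu_j$, and it vanishes on $\varpi$.

At any pole, the coefficients of the principal part lie in one eigenspace of $A$ and vanish on $\varpi$. They are zero, because eigenfunctions are analytic. Each component $\langle p_0+b,e_i\rangle/(\lambda_i+\sigma)$ is thus a rational function without poles that tends to $0$ at infinity. Hence $p=0$ for $t\ge 0$, and \eqref{eq:dual} applies.
\end{proof}

\section{Optimal Residuals for Heat Equations with Delay and Memory Using Fixed Controls}
\label{sec:main}

By Lemma~\ref{lem:modal}, a mode with large $\lambda$ has size about $\lambda^{-1}e^{-\mu T}$ at time $T$. In view of \eqref{eq:dual}, we must find the lowest frequency at which such modes can be hidden from $\varpi$. It will turn out that $\sqrt\lambda$ has order $\nu$.

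The integer $r$ is fixed. The constants $c,C>0$ may depend on the system, on $r$, and on the auxiliary parameters $\ell,\eps$. They do not depend on $T,B,K,\lambda$ or the data. All $o(\cdot)$ terms are uniform in $B$ and in the data.

\subsection{Geometric assumption and spectral tools}

The following assumption is needed only to identify the leading constant.

\begin{assumption}\label{ass:geom}
Either $n=1$, or $\Theta\setminus\varpi$ is a compact subset of $\Theta$ lying between two parallel hyperplanes at distance $2L$.
\end{assumption}

The second alternative holds when $\Theta\setminus\varpi$ is compact, convex and centrally symmetric. Indeed, $L$ is then its inradius, and the concentric ball of radius $L$ touches its boundary at two opposite points.

We use four classical facts.

\begin{itemize}
\item[(F1)] \emph{Spectral inequality} \cite{LR,LZ}. For each nonempty open $\omega\subset\Theta$ there is $C_\omega>0$ such that $\|\Pi_\lambda f\|\le C_\omega e^{C_\omega\sqrt\lambda}\|\Pi_\lambda f\|_{L^2(\omega)}$ for all $f\in Y$ and $\lambda>0$.

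\item[(F2)] \emph{Finite propagation speed} \cite{CGT}. Let $F$ be even, entire of exponential type at most $\delta$, and integrable on $\R$. Then $F(\sqrt A)=\frac1{2\pi}\int_{-\delta}^\delta\widehat F(t)\cos(t\sqrt A)\,dt$. Hence $F(\sqrt A)f$ is supported within distance $\delta$ of $\supp f$. If $\dist(\supp f,\partial\Theta)>\delta$, it is given by the Fourier multiplier $F(|\xi|)$ on $\R^n$.

\item[(F3)] \emph{Pointwise Weyl law} \cite{Carleman}. For $x_0\in\Theta$, we have $\sum_{\lambda_i\le\xi^2}e_i(x_0)^2\sim c_n\xi^n$ as $\xi\to\infty$, with $c_n>0$.

\item[(F4)] \emph{Bessel functions} \cite[\S\S10.14, 10.19]{DLMF}. For $m>0$, we have $|\mathsf J_m|\le1$ on $(0,\infty)$ and $\mathsf J_m(m\tau)\ge\tau^m\mathsf J_m(m)$ for $0<\tau\le1$. Moreover, $\mathsf J_m(m)\ge cm^{-1/3}$ for large $m$.
\end{itemize}

\begin{lemma}\label{lem:low}
For each fixed integer $k\ge0$, all $\lambda>0$ and all $f\in Y$,
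\begin{equation}\label{eq:low}
\|\Pi_\lambda f\|\le Ce^{C\sqrt\lambda}\big(\|f\|_\varpi+\|A^{-k}(I-\Pi_\lambda)f\|\big).
\end{equation}
For all integers $K\ge1$ and all $v\in D(A^K)$,
\begin{equation}\label{eq:poincare}
\|v\|\le C\Big(\frac{eC_\varpi}{2K}\Big)^{2K}\|A^Kv\|+Ce^{2K}\|v\|_\varpi .
\end{equation}
\end{lemma}

\begin{proof}
Take $\theta\in C_c^\infty(\varpi)$ with $0\le\theta\le1$ and $\theta=1$ on a ball, and let $f_0=\Pi_\lambda f$. By (F1),
\[
ce^{-C\sqrt\lambda}\|f_0\|^2\le\langle f_0,\theta f_0\rangle
=\langle f,\theta f_0\rangle-\langle A^{-k}(f-f_0),A^k(\theta f_0)\rangle .
\]
Elliptic regularity gives $\|A^k(\theta f_0)\|\le C(1+\lambda)^k\|f_0\|$, and \eqref{eq:low} follows. Next, (F1) gives
\[
\|v\|\le C_\varpi e^{C_\varpi\sqrt\lambda}\|v\|_\varpi+\big(1+C_\varpi e^{C_\varpi\sqrt\lambda}\big)\lambda^{-K}\|A^Kv\| .
\]
The choice $\sqrt\lambda=2K/C_\varpi$ yields \eqref{eq:poincare}.
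\end{proof}

\subsection{The frequency gap}

If $v$ and $A^Kv$ are small on $\varpi$, then $A^Kv$ has almost no frequencies below a multiple of $K$.

\begin{lemma}[Frequency gap]\label{lem:gap}
There is $L^*\in[L,\infty)$, depending only on $\Theta$ and $\varpi$, with the following property. For each $\ell>L^*$, all large $K$ and all $v\in D(A^K)$,
\begin{equation}\label{eq:gap}
\|\Pi_{(2K/\ell)^2}A^Kv\|\le e^{-cK}\|A^Kv\|+(CK)^{2K}\big(\|v\|_\varpi+\|A^Kv\|_\varpi\big).
\end{equation}
Under Assumption~\ref{ass:geom}, one can take $L^*=L$.
\end{lemma}

\begin{proof}
The left side is at most $(2K/\ell)^{2K}\|v\|$. By \eqref{eq:poincare}, the value $L^*=\max\{L,eC_\varpi\}$ is always admissible. Now let Assumption~\ref{ass:geom} hold, and fix $L<\ell'<\ell''<\ell$. We write $\sinc x=(\sin x)/x$.

\medskip
\noindent\textbf{Step 1: An estimate on $\R^n$.}
Let $w\in H^{2K}(\R^n)$ have compact support in $\{|x_1|\le\ell'\}$, and let $z=(-\Delta)^Kw$. We claim that, for large $K$,
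\begin{equation}\label{eq:euclid}
\|\widehat z\|_{L^2(|\xi|\le2K/\ell'')}\le e^{-c_1K}\|\widehat z\|_{L^2(\R^n)},
\end{equation}
with $c_1>0$ depending only on $\ell'/\ell''$.

Put $R=2K/\ell'$ and fix $\xi'\in\R^{n-1}$ with $|\xi'|<R$ (for $n=1$, omit $\xi'$). The entire function $f(\zeta)=\widehat z(\zeta,\xi')$ satisfies $|f(\zeta)|\le N_fe^{\ell'|\operatorname{Im}\zeta|}$, where $N_f=C\|f\|_{L^2(\R)}$. Cut the plane along the two real rays $\zeta^2\ge R^2-|\xi'|^2$, and let
\[
\omega(\zeta)=\sqrt{R^2-|\xi'|^2-\zeta^2}
\]
be the principal root. By the triangle inequality,
\[
2(\operatorname{Re}\omega)^2=|\omega^2|+\operatorname{Re}(\omega^2)\ge|\zeta|^2-\operatorname{Re}(\zeta^2)=2(\operatorname{Im}\zeta)^2 .
\]
Since $(R+\omega)(R-\omega)=\zeta^2+|\xi'|^2$, we have
\[
\widehat w(\zeta,\xi')\,(R+\omega)^{2K}e^{-\ell'\omega}
=f(\zeta)\Big(\frac{R+\omega}{R-\omega}\Big)^Ke^{-\ell'\omega}.
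\]
The left side is holomorphic in the cut plane. The modulus of the right side has upper limit at most $N_f$ at infinity, and also on the cuts, where $\omega$ is imaginary. By the maximum principle it is at most $N_f$ everywhere.

For real $\zeta$ with $\omega(\zeta)=R\tau$, $0<\tau\le1$, this gives
\[
|f(\zeta)|\le N_f\Big(e^{2\tau}\frac{1-\tau}{1+\tau}\Big)^K\le N_fe^{-2K\tau^3/3}.
\]
On the ball $\zeta^2+|\xi'|^2\le(2K/\ell'')^2$ we have $\tau^2\ge1-(\ell'/\ell'')^2$. Squaring and integrating over this ball proves \eqref{eq:euclid}.

\medskip
\noindent\textbf{Step 2: Transfer to $A$.}
Suppose also that $w$ is supported in a fixed compact subset of $\Theta$. Apply (F2) to $F_1(\xi)=\sinc^{2K}(\delta'\xi/2K)$, with $\delta'$ small. We have $0\le F_1\le1$. Moreover, $F_1\ge\sinc^{2K}(\delta'/\ell)$ for $|\xi|\le2K/\ell$, and $F_1\le\sinc^{2K}(\delta'/\ell'')$ for $|\xi|\ge2K/\ell''$. Hence
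\begin{equation}\label{eq:piece}
\|\Pi_{(2K/\ell)^2}z\|\le\frac{\|F_1(\sqrt A)z\|}{\sinc^{2K}(\delta'/\ell)}
\le\frac{e^{-c_1K}+\sinc^{2K}(\delta'/\ell'')}{\sinc^{2K}(\delta'/\ell)}\,\|z\|\le e^{-cK}\|z\|
\end{equation}
for large $K$, provided $\delta'$ is so small that $\sinc^2(\delta'/\ell)>e^{-c_1}$.

If $n=1$, the same estimate holds for $w\in D(A^K)$ supported in a fixed interval of length at most $\ell'$ that contains exactly one endpoint of $\Theta$. Indeed, the odd reflection of $w$ at that endpoint belongs to $H^{2K}(\R)$ and is supported in an interval of length at most $2\ell'$. For short times, the Dirichlet wave equation is solved by this reflection.

\medskip
\noindent\textbf{Step 3: Removal of the part carried by $\varpi$.}
For $\delta>0$, put $X=\sinc^2(\delta\xi/4K)$ and
\[
F(\xi)=\sum_{k=K}^{2K-1}\binom{2K-1}kX^k(1-X)^{2K-1-k},\qquad G(\xi)=\frac{1-F(\xi)}{\xi^{2K}} .
\]
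This is the maximally flat polynomial used in wavelet theory \cite{Daub}. On $\R$ we have $0\le F\le\min\{1,4^KX^K\}$, so $\xi^{2K}F\le(CK)^{2K}$. Since $1-F$ is divisible by $(1-X)^K$, the function $G$ is entire. Both $F$ and $G$ satisfy the hypotheses of (F2). Define
\[
v^1=F(\sqrt A)\chi_\varpi v+G(\sqrt A)\chi_\varpi A^Kv,\qquad v^0=v-v^1 .
\]
Then $v^1\in D(A^K)$ and
\begin{equation}\label{eq:v1}
\|A^Kv^1\|\le(CK)^{2K}\|v\|_\varpi+\|A^Kv\|_\varpi .
\end{equation}
Because $F+\xi^{2K}G=1$, the function $v^0$ is given by the formula for $v^1$ with $1-\chi_\varpi$ in place of $\chi_\varpi$. It is therefore supported within distance $\delta$ of $\Theta\setminus\varpi$.

In the second case of Assumption~\ref{ass:geom}, take $\delta$ small. After a rigid motion, \eqref{eq:piece} applies to $z=A^Kv^0$.

If $n=1$, choose finitely many points of $\varpi$ such that every point of $\overline\Theta$ is at distance less than $\ell'$ from one of them. For small $\delta$, the function $v^0$ vanishes near these points. It splits into a fixed number of pieces with disjoint supports, and \eqref{eq:piece} applies to each piece.

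In both cases $\|\Pi_{(2K/\ell)^2}A^Kv^0\|\le e^{-cK}\|A^Kv^0\|$. Together with \eqref{eq:v1}, this proves \eqref{eq:gap}.
\end{proof}

In every geometry, the gap cannot extend beyond the frequency $2K/L$.

\begin{lemma}[Extremal profiles]\label{lem:test}
Let $0<\ell<L$. For each large $K$ there is $v\in D(A^K)$, with $v=0$ on $\varpi$ and $\Pi_{2\Lambda_0}v=0$, such that $z=A^Kv$ has norm $1$ and
\begin{align}
\|A^{-k}z\|&\le(C/K)^{2k},\qquad 0\le k\le K+r,\label{eq:test1}\\
\|A^{-r-1}z\|&\ge(1-o(1))\,(\ell/2K)^{2r+2}\qquad\text{as }K\to\infty.\label{eq:test2}
\end{align}
\end{lemma}

\begin{proof}
Choose $x_0\in\Theta$ and $\delta>0$ with $\ell_1:=(1+\delta)^2\ell<\dist(x_0,\varpi)$. Put $m=2K(1+\delta)$ and $\xi_0=m/\ell_1$, so that $(1+\delta)\xi_0=2K/\ell$. Define
\[
F(\xi)=\Big(\frac{\xi_0}\xi\Big)^m\mathsf J_m(\ell_1\xi)\prod_{\lambda_i\le2\Lambda_0}(\xi^2-\lambda_i),\qquad
v=\sum_iF(\sqrt{\lambda_i})\,e_i(x_0)\,e_i .
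\]
The function $F$ is even, entire of type $\ell_1$, and integrable for large $K$. The product is a fixed polynomial, of degree $k_0$ say. By (F3) and (F4),
\[
\xi_0^{-4K}\|(I-\Pi_{(2K/\ell)^2})A^Kv\|^2
\le\sum_{\sqrt{\lambda_i}>(1+\delta)\xi_0}\Big(\frac{\xi_0}{\sqrt{\lambda_i}}\Big)^{4\delta K}\lambda_i^{k_0}e_i(x_0)^2
\le K^C(1+\delta)^{-4\delta K}.
\]
In particular $v\in D(A^K)$. Fix $\tau$ with $(1+\delta)^{-\delta}<\tau<1$. The terms with $\tau\xi_0<\sqrt{\lambda_i}\le\xi_0$ give
\[
\xi_0^{-4K}\|A^Kv\|^2\ge c\,\tau^{4K}m^{-2/3}\xi_0^n\ge c\,\tau^{4K}.
\]
After normalizing $v$, we thus have $\|(I-\Pi_{(2K/\ell)^2})z\|\to0$. This implies \eqref{eq:test2}.

Clearly $\Pi_{2\Lambda_0}v=0$. For $f\in C_c^\infty(\varpi)$, (F2) gives $(F(\sqrt A)f)(x_0)=0$, that is, $\langle v,f\rangle=0$. So $v=0$ on $\varpi$, and \eqref{eq:poincare} gives $\|v\|\le(C/K)^{2K}$. For $k\le K$, \eqref{eq:test1} follows from the interpolation inequality $\|A^{-k}z\|\le\|v\|^{k/K}$. For $K<k\le K+r$, it follows from $\|A^{-k}z\|\le C\|v\|$ and $K^{2r}\le C^K$.
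\end{proof}

\subsection{Observability estimate with a remainder}

We filter $p$ in time to write its slowest branch, up to small errors, as $A^Kv$ with $v$ small on $\varpi$. Each power of $A$ uses one delay interval and costs a factor of about $T^2$. These two constraints produce the two entries of $\nu$.

\begin{proposition}[Upper bound]\label{prop:upper}
There is $B_0\ge1$ with the following property. Let $\ell>L^*$, $0<\eps<1/4$ and $K=\lfloor(1-3\eps)\nu/2\rfloor$. As $T\to\infty$, uniformly for $B_0\le B<\infty$, every solution of \eqref{eq:adjoint} satisfies
\[
\cE(p)\le(\mathfrak c+o(1))\Big(\frac\ell{2K}\Big)^{2r+2}e^{-\mu T}\|Z\|+B\,\cI(p).
\]
\end{proposition}

\begin{proof}
Let $B\ge1$ and set
\[
\Gamma=(2K/\ell)^2,\quad \Lambda=(\log T)^{3/2},\quad t_0=(\log T)^{7/8},\quad
\cU=\Gamma^{-r-1}e^{-\mu T}\|Z\|+B\,\cI(p).
\]
We have $cT/\log T\le K\le(1-3\eps)T/h$. Hence $T/\Lambda=o(K)$, $T=o(\Gamma)$ and $\sqrt\Lambda=o(t_0)$. An index $i$ denotes the component along $e_i$.

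\medskip
\noindent\textbf{Step 1: The time filter.}
Let
\[
d(s)=\prod_{j=1}^J(s+\mu_j),\qquad d_j(s)=\frac{d(s)}{s+\mu_j},\qquad g=d\,d_1 .
\]
The polynomial $g$ has a simple zero at $-\mu$ and a double zero at each $-\mu_j$, $j\ge2$.

Fix a smooth probability density supported in $[(1+2\eps)h,(1+3\eps)h]$, and let $\vartheta$ be its $K$-th convolution power. Then $\vartheta$ is a probability density supported in $[(1+2\eps)Kh,(1+3\eps)Kh]\subset(Kh,T)$. Placing at most $2J$ derivatives on each factor gives $\|\vartheta^{(k)}\|_{L^1}+\|\vartheta^{(k)}\|_{L^2}\le C^K$ for $k\le2JK$. Define
\[
v=\int\big(g(-\partial_t)^K\vartheta\big)(t)\,p(t)\,dt .
\]

Let $Sf=f(\cdot-h)$ and $\mathcal N=-d(\partial_t)(\partial_t-aS)+\sum_j\alpha_jd_j(\partial_t)$. Applying $d(\partial_t)$ to \eqref{eq:adjoint} gives $\lambda_id(\partial_t)p_i=\mathcal Np_i$ in distributions on $(0,\infty)$. These operators commute, so by induction
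\[
\lambda_i^Kg(\partial_t)^Kp_i=\big(d_1(\partial_t)\mathcal N\big)^Kp_i\qquad\text{on }((K-1)h,\infty).
\]
The operator $d_1(\partial_t)\mathcal N$ has order $2J$ and does not depend on $i$. Moving its $K$-th power onto $\vartheta$, we obtain $\lambda_i^Kv_i=\int\widetilde\vartheta\,p_i\,dt$. Here $\widetilde\vartheta$ is independent of $i$, is supported in $(0,T)$, and satisfies $\|\widetilde\vartheta\|_{L^2}\le C^K$. Thus $v\in D(A^K)$, $A^Kv=\int\widetilde\vartheta\,p\,dt$, and
\begin{equation}\label{eq:vobs}
\|v\|_\varpi+\|A^Kv\|_\varpi\le C^K\cI(p).
\end{equation}

\medskip
\noindent\textbf{Step 2: The slowest branch below $\Gamma$.}
For $\lambda_i>\Lambda$, insert \eqref{eq:modal} into the definition of $v$. With $s_{j,i}=s_j(1/\lambda_i)$,
\[
\lambda_i^Kv_i=\sum_j\beta_{j,i}\big(\lambda_ig(s_{j,i})\big)^K\int\vartheta e^{s_{j,i}t}dt
+\lambda_i^K\int\big(g(-\partial_t)^K\vartheta\big)\eta_i\,dt .
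\]
The terms with $j\ge2$ are at most $(C/\lambda_i)^K|Z_i|$, because of the double zeros of $g$. The last term is at most $C^K\lambda_i^{1-2\eps K}|Z_i|$, because $t\ge(1+2\eps)Kh$ on $\supp\vartheta$. By \eqref{eq:sj} and the positivity of $\vartheta$, the term $j=1$ equals $\pi_Ke^{O(K/\lambda_i)}\beta_{1,i}$, where
\[
\pi_K=\big(\alpha_1g'(-\mu)\big)^K\int\vartheta e^{-\mu t}dt,\qquad|\pi_K|\ge C^{-K}.
\]
Put $w=A^Kv/\pi_K$. Since $\Lambda\to\infty$, for large $T$ we have
\begin{equation}\label{eq:wi}
w_i=e^{O(K/\Lambda)}\beta_{1,i}+O(e^{-K}|Z_i|),\qquad\lambda_i>\Lambda .
\end{equation}
Therefore $\|(I-\Pi_\Lambda)w\|\le e^{o(K)}\|Z\|$. By \eqref{eq:low} with $k=0$ and by \eqref{eq:vobs},
\[
\|w\|\le e^{o(K)}\|Z\|+C^K\cI(p).
\]
Now apply Lemma~\ref{lem:gap} to $v/\pi_K$, and use \eqref{eq:vobs} and \eqref{eq:wi} again. We get
\begin{equation}\label{eq:beta}
\Big(\sum_{\Lambda<\lambda_i\le\Gamma}|\beta_{1,i}|^2\Big)^{1/2}\le e^{-cK}\|Z\|+(CK)^{2K}\cI(p).
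\end{equation}
The choice of $K$ gives $2K\log T\le(1-3\eps)\log(Be^{\mu T})$. So, for large $T$,
\begin{equation}\label{eq:budget}
(CK)^{2K}\le(Be^{\mu T})^{1-2\eps}\le Be^{(1-2\eps)\mu T}.
\end{equation}

\medskip
\noindent\textbf{Step 3: Eigenvalues above $\Lambda$.}
Let $T-t_0-2h\le t\le T$, and use \eqref{eq:modal} for $\lambda_i>\Lambda$. The branches $j\ge2$ and the remainders $\eta_i$ contribute at most $Ce^{-(\mu+c)T}\|Z\|$ to $p(t)$. We also have $e^{s_{1,i}t}\le e^{-\mu T+o(K)}$. By \eqref{eq:beta} and \eqref{eq:budget}, the first branch with $\lambda_i\le\Gamma$ contributes at most
\[
e^{-\mu T-cK+o(K)}\|Z\|+e^{-2\eps\mu T+o(K)}B\,\cI(p).
\]
Since $\Gamma\le CT^2$, all these contributions are $O(T^{-2}\cU)$. Thus
\[
(I-\Pi_\Lambda)p(t)=p^*(t)+O(T^{-2}\cU),\qquad p^*(t):=\sum_{\lambda_i>\Gamma}\beta_{1,i}e^{s_{1,i}t}e_i .
\]
Because $T=o(\Gamma)$, Lemma~\ref{lem:modal} gives
\[
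\|A^{-k}p^*(t)\|\le(1+o(1))|\alpha_1|\Gamma^{-k-1}e^{-\mu t}\|Z\|,\qquad k\ge0 .
\]
Taking $k=r$ and recalling the definition of $\mathfrak c$, we obtain
\begin{equation}\label{eq:high}
\cE\big((I-\Pi_\Lambda)p\big)\le\mathfrak c\,\Gamma^{-r-1}e^{-\mu T}\|Z\|+o(\cU).
\end{equation}
Taking $k=r+1$ and using $e^{\mu t_0}/\Gamma=T^{-2+o(1)}$, we obtain
\begin{equation}\label{eq:weak}
\|A^{-r-1}(I-\Pi_\Lambda)p(t)\|\le T^{-1}\cU,\qquad T-t_0-2h\le t\le T .
\end{equation}

\medskip
\noindent\textbf{Step 4: Eigenvalues below $\Lambda$.}
Put $t_1=T-t_0$. By \eqref{eq:low} with $k=r+1$ and by \eqref{eq:weak},
\[
\|\Pi_\Lambda p\|_{L^2(t_1-2h,t_1;Y)}\le Ce^{C\sqrt\Lambda}\,\cU .
\]
Lemma~\ref{lem:state} then bounds the full state of these modes at time $t_1$ by $C\Lambda e^{C\sqrt\Lambda}\cU$. Restart the system at $t_1$ and use the last assertion of Lemma~\ref{lem:modal}. This gives
\begin{equation}\label{eq:mid}
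\|(\Pi_\Lambda-\Pi_{\Lambda_0})p(t)\|\le C\Lambda^2e^{C\sqrt\Lambda-\mu t_0/2}\,\cU=o(\cU),\qquad T-2h\le t\le T .
\end{equation}
Finally, apply \eqref{eq:low} with $\lambda=\Lambda_0$ and $k=r+1$ on $(T-2h,T)$. Using \eqref{eq:weak}, \eqref{eq:mid} and Lemma~\ref{lem:state}, we find
\begin{equation}\label{eq:lowest}
\cE(\Pi_{\Lambda_0}p)\le C_1\cI(p)+o(\cU),
\end{equation}
where $C_1$ does not depend on $\ell$ or $\eps$. Set $B_0=\max\{1,2C_1\}$. The sum of \eqref{eq:high}, \eqref{eq:mid} and \eqref{eq:lowest} gives the result, since $C_1+o(B)\le B$ for $B\ge B_0$ and large $T$.
\end{proof}

\subsection{Slow solutions hidden from the control region}

\begin{proposition}[Lower bound]\label{prop:lower}
Let $0<\ell<L$, $0<\eps<1$ and $K=\lceil(1+\eps)\nu/2\rceil$. As $T\to\infty$,
\[
\rho_r(T,B)\ge(\mathfrak c-o(1))\Big(\frac\ell{2K}\Big)^{2r+2}e^{-\mu T},
\]
uniformly for $1\le B\le B_*(T)$. If $a\ne0$, this holds uniformly for $1\le B\le\infty$.
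\end{proposition}

\begin{proof}
We have $cT/\log T\le K\le CT$. Take $v$ and $z=A^Kv$ from Lemma~\ref{lem:test}.

\medskip
\noindent\textbf{Step 1: An approximate solution that vanishes on $\varpi$.}
With $s=s_1(\zeta)$, expand in powers of $\zeta$:
\[
P(t,\zeta):=(s+\mu)e^{st}=\sum_{k\ge0}P_k(t)\zeta^k,\qquad
Q_j(t,\zeta):=\frac{s+\mu}{s+\mu_j}e^{st}=\sum_{k\ge0}Q_{j,k}(t)\zeta^k .
\]
Here $Q_1=e^{st}$. We have $P_0=0$ and $P_1=\alpha_1e^{-\mu t}$. Also $Q_{1,0}=e^{-\mu t}$, and $Q_{j,0}=0$ for $j\ge2$. By \eqref{eq:sj}, the functions $(P,Q_j)$ solve the scalar system with $\lambda=1/\zeta$. Comparing coefficients gives
\begin{equation}\label{eq:rec}
P_k'+P_{k+1}=aP_k(\cdot-h)+\sum_j\alpha_jQ_{j,k},\qquad Q_{j,k}'+\mu_jQ_{j,k}=P_k .
\end{equation}
Cauchy's estimates on the circles $|\zeta|=1/\Lambda_0$ and $|\zeta|=1/T$ give, respectively,
\begin{align}
|P_k^{(l)}(t)|+|Q_{j,k}(t)|&\le C^{l+1}\Lambda_0^ke^{-\mu t/2},&&t\ge-h,\ l\ge0,\label{eq:cauchy1}\\
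|P_k(t)|&\le CT^{k-1}e^{-\mu t},&&0\le t\le T.\label{eq:cauchy2}
\end{align}
For $t\ge-h$, define
\[
p^\flat=\sum_{k=1}^KP_kA^{-k}z,\qquad q_j^\flat=\sum_{k=0}^KQ_{j,k}A^{-k}z .
\]
These functions vanish on $\varpi$, since $A^{-k}z=(-\Delta)^{K-k}v$. By \eqref{eq:rec},
\begin{equation}\label{eq:defect}
p^\flat_t+Ap^\flat-ap^\flat(t-h)-\sum_j\alpha_jq_j^\flat=-P_{K+1}v,\qquad (q_j^\flat)_t+\mu_jq_j^\flat=p^\flat .
\end{equation}
By \eqref{eq:test1} and \eqref{eq:cauchy1}, their initial data equal $(0,0,z,0,\dots,0)+O(K^{-2})$. By \eqref{eq:test1} and \eqref{eq:cauchy2}, for $0\le t\le T$,
\[
\|A^{-r}p^\flat(t)-\alpha_1e^{-\mu t}A^{-r-1}z\|
\le Ce^{-\mu t}\sum_{k=2}^KT^{k-1}\Big(\frac CK\Big)^{2k+2r}\le C\frac T{K^2}\,K^{-2r-2}e^{-\mu t}.
\]
Since $T/K^2\to0$, \eqref{eq:test2} gives
\begin{equation}\label{eq:flat}
\cE(p^\flat)\ge(\mathfrak c-o(1))(\ell/2K)^{2r+2}e^{-\mu T}.
\end{equation}

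We shall find a correction $(\widetilde p,\widetilde q_j)$ such that $p=p^\flat+\widetilde p$ and $q_j=q_j^\flat+\widetilde q_j$ solve the equations in \eqref{eq:adjoint} on $(0,T)$, with
\begin{equation}\label{eq:goal}
\sup_{-h\le t\le T}\Big(\|\widetilde p(t)\|+\sum_j\|\widetilde q_j(t)\|\Big)+B\,\cI(p)\le Ce^{-(\mu+c)T}.
\end{equation}
The data of $(p,q_j)$ then have norm $1+o(1)$, and the proposition follows from \eqref{eq:flat} and \eqref{eq:dual}.

\medskip
\noindent\textbf{Step 2: The case $B\le B_*(T)$.}
Take the tails of the series:
\[
\widetilde p=\sum_{k>K}P_kA^{-k}z,\qquad \widetilde q_j=\sum_{k>K}Q_{j,k}A^{-k}z .
\]
Since $\Pi_{2\Lambda_0}v=0$, we have $\|A^{-k}z\|\le(2\Lambda_0)^{K-k}\|v\|$ for $k\ge K$. So the series converge, and $p=P(t,A^{-1})z$, $q_j=Q_j(t,A^{-1})z$ is an exact solution. By \eqref{eq:cauchy1} and \eqref{eq:test1},
\[
\|\widetilde p(t)\|+\sum_j\|\widetilde q_j(t)\|\le(C/K)^{2K}e^{-\mu t/2}.
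\]
As $p=\widetilde p$ on $\varpi$, we also have $\cI(p)\le(C/K)^{2K}$.

In the present case $2K\log T\ge(1+\eps)\log(Be^{\mu T})$, and $\log K\sim\log T$. Hence $(C/K)^{2K}\le(Be^{\mu T})^{-1-\eps/2}$ for large $T$. This proves \eqref{eq:goal}.

\medskip
\noindent\textbf{Step 3: The case $a\neq0$ and $B>B_*(T)$.}
Now $K\ge(1+\eps)T/h$. We remove the defect in \eqref{eq:defect} by solving for the delayed term and stepping backward in time. This uses only nonnegative powers of $A$, so the correction also vanishes on $\varpi$.

Put $N=\lceil T/h\rceil$, so that $N+1\le K$ for large $T$. Choose a smooth function $\theta$ equal to $1$ for $t\le T$ and to $0$ for $t\ge T+h$, with $|\theta^{(l)}|\le(CK)^l$ for $l\le K$. It is obtained by convolving a step function with $K$ bumps of width $h/K$. Let $f=\theta P_{K+1}$.

On smooth functions on $[-h,\infty)$ that vanish for $t\ge T+h$, define
\[
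(V_jw)(t)=-\int_0^\infty e^{\mu_j\tau}w(t+\tau)\,d\tau,\qquad
\mathcal D=\partial_t-\sum_j\alpha_jV_j .
\]
These operators preserve this class of functions. They commute with each other and with $w\mapsto w(\cdot+h)$, and $(\partial_t+\mu_j)V_jw=w$. Set
\[
\widetilde p(t)=-\sum_{k=0}^Na^{-k-1}\big[(\mathcal D+A)^k(fv)\big]\big(t+(k+1)h\big),\qquad
\widetilde q_j=V_j\widetilde p .
\]
For $t\ge0$, telescoping gives
\begin{align*}
(\mathcal D+A)\widetilde p(t)-a\widetilde p(t-h)
&=f(t)v-a^{-N-1}\big[(\mathcal D+A)^{N+1}(fv)\big]\big(t+(N+1)h\big)\\
&=f(t)v,
\end{align*}
because $t+(N+1)h\ge T+h$. By \eqref{eq:defect}, $(p,q_j)$ is a classical solution on $(0,T)$. Each $\widetilde p(t)$ is a linear combination of $v,Av,\dots,A^Nv$, so $\cI(p)=0$.

It remains to estimate the correction. Use the norm $|w|_*=\sup_{t\ge-h}e^{(\mu_J+1)t}\|w(t)\|$, for scalar or $Y$-valued $w$. In this norm the operators $V_j$ and $w\mapsto w(\cdot+h)$ are contractions. By \eqref{eq:cauchy1} and $T\le Kh$, we have $|f^{(l)}|_*\le C^KK^l$ for $l\le K$. Hence $|\mathcal D^lf|_*\le C^KK^l$. By \eqref{eq:test1}, for $k\le N$,
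\[
|(\mathcal D+A)^k(fv)|_*\le\sum_{l=0}^k\binom klC^KK^l\Big(\frac CK\Big)^{2(K-k+l)}\le C^KK^{-2(K-N)} .
\]
Since $K-N\ge\eps T/h-1$ and $T/h\le K\le CT$, we conclude that
\[
|\widetilde p|_*+\sum_j|\widetilde q_j|_*\le e^{-cT\log T}
\]
for large $T$. This proves \eqref{eq:goal}, including for $B=\infty$.
\end{proof}

\subsection{The cost--accuracy law}

\begin{theorem}[Cost--accuracy law]\label{thm:main}
Assume \eqref{eq:kernel} and \eqref{eq:L}, fix an integer $r\ge0$, and let $\nu$ and $\mathfrak c$ be given by \eqref{eq:nu}. There are $B_0\ge1$, independent of $T$, and $L^*\in[L,\infty)$, depending only on $\Theta$ and $\varpi$, such that
\[
(1-o(1))\,\mathfrak c\Big(\frac L\nu\Big)^{2r+2}e^{-\mu T}
\le\rho_r(T,B)\le
(1+o(1))\,\mathfrak c\Big(\frac{L^*}\nu\Big)^{2r+2}e^{-\mu T}
\]
as $T\to\infty$. The estimates hold uniformly for $B_0\le B\le\infty$ if $a\ne0$, and uniformly for $B_0\le B\le T^{2T/h}e^{-\mu T}$ if $a=0$. Under Assumption~\ref{ass:geom}, they hold with $L^*=L$.
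\end{theorem}

\begin{proof}
For finite $B$, the upper bound follows from Theorem~\ref{thm:duality} and Proposition~\ref{prop:upper}. We first let $T\to\infty$, and then let $\ell\downarrow L^*$ and $\eps\downarrow0$. For $B=\infty$, use $\rho_r(T,\infty)\le\rho_r(T,B_*(T))$; both budgets give $\nu=2T/h$. The lower bound follows from Proposition~\ref{prop:lower} on letting $\ell\uparrow L$ and $\eps\downarrow0$.
\end{proof}

\begin{corollary}[Three regimes]\label{cor:regimes}
Under Assumption~\ref{ass:geom}, the following hold as $T\to\infty$.
\begin{itemize}
\item[(a)] For fixed $B\in[B_0,\infty)$ and any $a$,
\[
\rho_0(T,B)\sim\mathfrak c\Big(\frac{L\log T}{\mu T}\Big)^2e^{-\mu T}.
\]
\item[(b)] For fixed $\kappa>0$, put $\kappa'=\min\{\kappa,2/h\}$ if $a\neq0$, and $\kappa'=\kappa$ if $a=0$. Then
\[
\rho_0(T,T^{\kappa T})\sim\mathfrak c\Big(\frac L{\kappa'T}\Big)^2e^{-\mu T}.
\]
\item[(c)] If $a\ne0$, then
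\[
\rho_0(T,\infty)\sim\mathfrak c\Big(\frac{Lh}{2T}\Big)^2e^{-\mu T}.
\]
\end{itemize}
Without Assumption~\ref{ass:geom}, the ratio of the two sides in each formula stays between two positive constants.
\end{corollary}

\begin{proof}
Evaluate $\nu$ in Theorem~\ref{thm:main}. When $a=0$, the quantity $\rho_0$ does not depend on $h$, so in (b) we may choose $h<2/\kappa$.
\end{proof}

\begin{remark}
The floor is also seen on individual data. Let $a\ne0$. The map $\Phi\mapsto\inf_u\mathcal R(T;\Phi,u)$ is a continuous seminorm on $\mathcal H_r$, of norm $\rho_r(T,\infty)$. By Theorem~\ref{thm:main} and the Banach--Steinhaus theorem,
\[
\limsup_{T\to\infty}\ T^{2r+2}(\log T)\,e^{\mu T}\inf_u\mathcal R(T;\Phi,u)=\infty
\]
for every $\Phi$ in a dense $G_\delta$ subset of $\mathcal H_r$.
\end{remark}

\section{Application to a One-Dimensional Model}
\label{sec:application}

The fixed-region experiment of \cite{JG} concerns
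\[
y_t-y_{xx}-y(t-h)+\int_0^te^{-(t-s)}y(s)\,ds=\chi_\varpi u\qquad\text{on }(0,\pi),
\]
with $h=0.1$ and $\varpi=(0.2\pi,0.7\pi)$. Here $a=\mu=1$, $\alpha_1=-1$, $L=0.3\pi$ and $\mathfrak c=((1+e^{0.2})/2)^{1/2}$. Corollary~\ref{cor:regimes} gives, with rounded constants,
\[
\rho_0(T,B)\sim0.936\,\frac{(\log T)^2}{T^2}\,e^{-T}\quad(B\ge B_0\text{ fixed}),\qquad
\rho_0(T,\infty)\sim\frac{2.34\times10^{-3}}{T^2}\,e^{-T}.
\]
Removing every restriction on the size of the control thus gains only a factor of order $(\log T)^2$. These formulas concern the worst data and long horizons. They do not predict the values computed in \cite{JG} for one datum at $T=1$.

The leading term depends on $\varpi$ only through $L$, and not through its measure. Centring the control interval reduces $L$ to $\pi/4$ and multiplies both constants by $25/36$. More generally, in dimension one, the placement that minimizes the leading term is the one that minimizes the largest distance to the control region.

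\section{Conclusion}
\label{sec:conclusion}

For a scalar delay term and a finite sum of decaying exponentials, we determined the large-time order of the worst-case residual attainable from a fixed region, for all budgets above a constant. The memory sets the exponential rate, and the budget improves only a polynomial factor. The delay ends this improvement at the budget $T^{2T/h}e^{-\mu T}$, because it allows slow adjoint solutions to be hidden exactly.

The leading constant was identified only under Assumption~\ref{ass:geom}. In other geometries we do not know its value, or whether it exists. This question is close to the conjecture of \cite{BF} relating polyharmonic eigenvalues to the inradius. Variable delay coefficients and kernels with infinitely many relaxation rates also remain open.

\end{document}
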